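# A Checkerboard Theorem for the Length Term of Segmentation Models with Four Regions

Claude

*Autonomous unpublished manuscript*

**Abstract** When four regions are represented by two level set functions, two of the six kinds of interface are counted twice. Bae and Tai suggested treating each connected component of the four regions as a separate segment. We ask which pattern this length term prefers when many segments are required. For the Potts length the answer is the honeycomb. We show that for the level set length it is the checkerboard. On a rectangle, we prove a lower bound for the weighted length plus the sum of the squared areas of the segments, with no assumption on their number or shape. The bound is attained exactly when squares of the optimal size tile the rectangle, and then only by these squares. In particular, cutting an $a\times b$ rectangle into segments of area at most one requires level set length at least $2ab-a-b$. If the factor two is replaced by $\kappa\ge1$, these bounds hold on all rectangles if and only if $\kappa\ge\sqrt2$. As an application, for the colour image $I(x)=x$ and small regularization, the optimal componentwise Chan–Vese energy exceeds the optimal piecewise constant Mumford–Shah energy by more than 4.6%.

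## 1 Introduction

Variational segmentation models divide an image into pieces by balancing a cost for each piece against the length of the interfaces. In the Potts model and the piecewise constant Mumford–Shah model [10], all interfaces have the same cost per unit length. The level set formulation of Chan and Vese [5, 13] uses instead the total variation of a few binary functions. With two functions there are four regions, and an interface across which both functions jump is counted twice.

Bae and Tai [2] showed that this change has a computational benefit. Under a submodularity condition on the data term, their four-region energy can be minimized globally. They also pointed to the four colour theorem, used for segmentation in [8], and proposed giving every connected component of the four regions its own data cost. Two binary functions can then describe arbitrarily many segments.

In such a model the double counting cannot be ignored. At every triple junction at least one of the three interfaces is doubled, and the shortest partition of the plane into equal areas, the honeycomb [7], has only triple junctions. Colouring the honeycomb raises its length by a factor of at least $4/3$. It is therefore natural to ask what takes the place of the honeycomb for the level set length, and how much longer it is. We have not found this question in the literature.

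### 1.1 Contributions

Let $J$ denote the level set length, for any number of binary functions. The main result, Theorem 1, implies that every segmentation $\{C_i\}$ of an $a\times b$ rectangle satisfies

$$h^3J+\sum_i|C_i|^2\ \ge\ 3h^2ab-h^3(a+b)\qquad\text{for all }h>0, \tag{1}$$

and that equality requires a grid of squares of side $h$. The segments may be arbitrary sets of finite perimeter. Thus the energy selects a square grid, although $J$ is rotationally invariant.

For segments of area at most one in a large rectangle, the optimal length per unit area is asymptotically $2$. The best lower bound we know of from earlier work is the honeycomb constant $12^{1/4}\approx1.861$.

Section 2 places $J$ in a family of lengths in which the overcounted interfaces have weight $\kappa$. Section 3 proves an isoperimetric inequality for cells with curved sides, and Section 4 uses a planar bipartite graph to distribute the length among the cells. Theorem 1 follows in Section 5 for all $\kappa\ge\sqrt2$. Section 6 shows that it fails for $1\le\kappa<\sqrt2$. Section 7 compares the componentwise Chan–Vese model with the Mumford–Shah model on a linear colour image.

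## 2 Chan–Vese length, Potts length and signed partitions

Let $\Omega=(0,a)\times(0,b)$. A *partition* is a finite or countable family of sets $C_i\subset\Omega$ of positive area, called *cells*, which are disjoint, cover $\Omega$ up to a null set, and satisfy $\sum_i\operatorname{Per}(C_i)<\infty$. Sets that differ by a null set are identified. We write $\ell_{ij}$ for the length of the common reduced boundary of $C_i$ and $C_j$. The Potts length is $\sum_{i<j}\ell_{ij}$.

### 2.1 Representation of segments by level set functions

A *segmentation* with $m$ level set functions is a partition together with codes $\phi_i\in\{0,1\}^m$ such that $\phi_i\ne\phi_j$ whenever $\ell_{ij}>0$. The basic example is the family of connected components of the $2^m$ regions defined by $m$ binary functions with piecewise smooth jump sets. If $(\phi^1,\dots,\phi^m)$ is the function equal to $\phi_i$ on $C_i$, the level set length is

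$$J=\sum_{k=1}^m\int_\Omega|\nabla\phi^k|=\sum_{i<j}\|\phi_i-\phi_j\|_1\,\ell_{ij}.$$

For $m=2$ this is the regularization term of [2, eq. (8)].

Only the parity of the codes will matter. A *signed partition* is a partition with arbitrary signs $\epsilon_i\in\{+,-\}$. For $\kappa\ge1$ define

$$L_\kappa=\sum_{i<j,\ \epsilon_i\ne\epsilon_j}\ell_{ij}\ +\ \kappa\sum_{i<j,\ \epsilon_i=\epsilon_j}\ell_{ij}.$$

Thus $L_1$ is the Potts length. Give each cell of a segmentation the sign $(-1)^{\|\phi_i\|_1}$. Distinct codes of equal parity differ in at least two digits, so

$$J\ge L_2,\qquad \int_\Omega\Big(\sum_k|\nabla\phi^k|^2\Big)^{1/2}\ge L_{\sqrt2}, \tag{2}$$

with equality in both when $m\le2$. The weight $\sqrt2$ therefore corresponds to the coupled vectorial total variation.

### 2.2 Related work on least-length partitions

Fejes Tóth [6] proved the optimality of the honeycomb for convex cells, using Euler's formula and the isoperimetric inequality for polygons. The same reasoning gives the constant $2$ for convex cells of unit area when at least four edges meet at every vertex. Hales [7] removed convexity from the honeycomb problem. Periodic tilings with two cells of prescribed areas are studied in [11]. In these works all interfaces have the same weight.

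We follow the outline of Hales: an inequality for each cell contains a term linear in its number of sides, and corrections for bulging sides cancel between neighbours. Hales removes very small cells by merging them with a neighbour. In a signed partition this can raise the weights of other interfaces. We keep the small cells and let them pay part of their neighbours' boundary. The corrections and the cell inequality below are designed for this purpose.

Energies such as $L_\kappa$ occur in models of two-phase materials and tissues. Cahn [4] analysed the local stability of quadruple junctions, for which $\sqrt2$ is the known threshold. Checkerboard patterns appear in the tissue simulations of [9], and a diffuse quadruple junction is studied in [1]. Our result is that the local threshold is also the threshold for global optimality.

## 3 Isoperimetric inequality for cells with curved sides

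For a closed curve $\Gamma$, let $\mathcal A(\Gamma)=\oint x\,dy$ be its signed area. We use the isoperimetric inequality in the form

$$\operatorname{len}(\Gamma)^2\ge4\pi\mathcal A(\Gamma), \tag{3}$$

which holds for all piecewise smooth closed curves, simple or not [12]. An *arc* is a directed polygonal path with distinct endpoints. Its signed area $\mathcal A(\gamma)$ is that of the closed curve obtained by returning along the chord.

### 3.1 Substitutes for arcs

A *substitute* for an arc $\gamma$ consists of a path $\gamma^*$ with the same endpoints, a distinguished straight segment of $\gamma^*$ of length $c\ge0$, and a number $z$ such that

$$0\le z\le c/4,\qquad \mathcal A(\gamma^*)\ge\mathcal A(\gamma)+cz/2+z^2. \tag{4}$$

If the rest of $\gamma^*$ has length $f$, the *price* of the substitute is $c-z+\sqrt2f$. So one straight piece has weight one, all other pieces have weight $\sqrt2$, and additional area earns a discount $z$.

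**Proposition 1** *An arc of length $\ell$ and its reverse have substitutes whose prices add up to at most $2\ell$.*

The proofs of Propositions 1 and 3 are given in the appendix.

### 3.2 Closed curves with marked arcs

Define positive constants $\lambda_n$ by

$$\lambda_n^2=\begin{cases}8\pi-(2\pi-4)n,&0\le n\le4,\\ 21.23-1.41\,n,&5\le n\le9,\\ 9\pi/4,&n\ge10.\end{cases}$$

In particular $\lambda_4=4$, the perimeter of the unit square.

**Proposition 2** *Let $\Gamma$ be a closed polygonal curve with $\mathcal A(\Gamma)\ge A\ge0$. Mark $n$ arcs of $\Gamma$ whose parameter intervals do not overlap, and choose a substitute for each. Let $P$ be the sum of their prices plus $\sqrt2$ times the unmarked length. Then $P\ge\lambda_n\sqrt A$.*

*Proof* Replace the marked arcs by their substitutes. Let $F$ be the length of the new curve outside the distinguished segments, so that

$$P=\sum_{j=1}^n(c_j-z_j)+\sqrt2F.$$

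By (3) and (4), $P\ge\frac34(F+\sum c_j)\ge\frac32\sqrt{\pi A}$. This settles $n\ge10$.

For smaller $n$ we use Steiner's device of attaching circular caps. Replace each distinguished segment by a circular arc of central angle $2\theta$, on the side that increases the signed area. A segment of length $c$ becomes an arc of length $\mu c$ and adds area $\sigma c^2$, where

$$\mu=\frac{\theta}{\sin\theta},\qquad\sigma=\frac{\theta-\sin\theta\cos\theta}{4\sin^2\theta}.$$

Fix $0<R\le\sqrt2$, and put

$$Q_j=\sigma c_j^2+c_jz_j/2+z_j^2,\qquad w_j=(R\mu-1)c_j+z_j.$$

Applying (3) to the curve with caps gives

$$P\ \ge\ R\Big(F+\mu\sum c_j\Big)-\sum w_j\ \ge\ \sqrt{4\pi R^2\Big(A+\sum Q_j\Big)}-\sum w_j. \tag{5}$$

Now

$$Q_j=(\sigma-\tfrac1{16})c_j^2+(z_j+\tfrac14c_j)^2,\qquad w_j=(R\mu-\tfrac54)c_j+(z_j+\tfrac14c_j).$$

If $\sigma>1/16$, the Cauchy–Schwarz inequality yields $w_j^2\le\beta Q_j$, where

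$$\beta=1+\frac{(R\mu-5/4)^2}{\sigma-1/16}.$$

If $n\beta\le4\pi R^2$, a second application gives

$$\sqrt{4\pi R^2\Big(A+\sum Q_j\Big)}\ \ge\ \sqrt{(4\pi R^2-n\beta)A}+\sum\sqrt{\beta Q_j}.$$

Hence $P\ge\sqrt{(4\pi R^2-n\beta)A}$.

For $n\le4$ take $\theta=\pi/4$ and $R=\sqrt2$. Then $R\mu=\pi/2$, $\sigma=\pi/8-1/4$ and $\beta=2\pi-4$.

For $5\le n\le9$ take $\theta=\pi/5$ and $R=1.3$. Then $1.068<\mu<1.069$ and $\sigma>0.1105$, so $\beta<1.41$, while $4\pi R^2>21.23$. ∎

The next inequality incorporates the area penalty, with $r=\sqrt A$.

**Proposition 3** *For $r\ge1/3$ and $n\ge1$,*

$$\lambda_nr-6r^2+2r^4-0.24\,(4-n)\ \ge\ 0.$$

*For $n=4$ the left side equals $2r(r+2)(r-1)^2$. For $n\ne4$ it is bounded below by a positive constant independent of $n$ and $r$.*

## 4 Graph construction and distribution of the length

Call a partition *regular* if its cells are the bounded faces of a finite plane graph with straight edges which contains $\partial\Omega$, has only vertices of degree two or three, and has different faces on the two sides of each edge. The boundary of each cell then consists of disjoint simple closed polygons.

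In this section the signed partition is regular. A cell is *small* if its area is at most $1/9$, and *large* otherwise.

### 4.1 The contact graph

**Proposition 4** *One can assign to every large cell $C_i$ a closed polygonal curve $\Gamma_i'$ with $n_i\ge0$ marked arcs, as in Proposition 2, such that:*

*(a) The winding number of $\Gamma_i'$ is nonnegative, and is at least one almost everywhere on $C_i$. In particular $\mathcal A(\Gamma_i')\ge|C_i|$.*

*(b) The marked arcs of all the curves are grouped into pairs, each consisting of an arc and its reverse.*

*(c) $\sum_{i:\,n_i\ge1}(4-n_i)\ge0$.*

*(d) For a large cell, let $S_i^0$ be the marked length of $\Gamma_i'$ plus $\sqrt2$ times its unmarked length. For a small cell, let $S_i^0=(2-\sqrt2)\operatorname{Per}(C_i)$. Then*

$$\sum_iS_i^0\le2L_{\sqrt2}+\sqrt2\operatorname{Per}(\Omega).$$

*Proof* For a large cell $C_i$, let $\Gamma_i$ be its outer boundary, oriented counterclockwise, and let $D_i\supset C_i$ be the open set it encloses.

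Suppose $\Gamma_i$ and $\Gamma_j$ meet. Since degrees are at most three, every common point lies on a common edge, which has $C_i$ on one side and $C_j$ on the other. By connectedness, $C_j$ lies outside $D_i$ and $C_i$ lies outside $D_j$. Thus $\Gamma_j$ misses $D_i$, and it follows that $D_i\cap D_j=\emptyset$. The components of $\Gamma_i\cap\Gamma_j$ are therefore arcs, traversed in opposite directions by the two curves. When the signs of $C_i$ and $C_j$ differ, we call these arcs *contacts*.

First take the curves $\Gamma_i$ with the contacts marked. Then (d) holds, as the following charges per unit length show.

| Edge | Total charge, at most | Available |
|---|---|---|
| contact | $1+1$ | $2$ |
| other edge between large cells of opposite sign | $\sqrt2$ | $2$ |
| between large cells of equal sign | $2\sqrt2$ | $2\sqrt2$ |
| between two cells, at least one small | $\sqrt2+(2-\sqrt2)$ | at least $2$ |
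| on $\partial\Omega$ | $\sqrt2$ | $\sqrt2$ |

In the second row the edge lies on at most one of the two outer boundaries.

Two cells may have many contacts, so some must be merged to obtain (c). Draw a vertex inside each large cell and an edge across each contact, as in the construction of a dual graph. This gives a plane multigraph, which is bipartite because of the signs. Consider a connected component $H$ with at least one edge, as a plane graph by itself.

Let $U$ be a bounded face of $H$ with two sides, joining the vertices of $C_i$ and $C_j$. Each of $\Gamma_i$ and $\Gamma_j$ crosses $\partial U$ exactly twice, and so has one subarc in $U$. The two subarcs coincide near their ends, along the two contacts. In between they contain no further contact, since an edge of $H$ would cross it. Their middle parts therefore bound a Jordan domain $\Lambda\subset U$, which we call a *lens*. The connected set $D_i$ misses $\partial\Lambda$ and meets $\partial U$, so it is disjoint from $\Lambda$. The same holds for $D_j$.

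For every lens, reroute the curve that follows its longer side along its shorter side, breaking ties arbitrarily. Mark the shorter side on both curves. Different lenses at a cell use different gaps between its contacts, so these operations are compatible. Call the resulting curves $\Gamma_i'$.

Each rerouting adds the indicator function of a lens to a winding number, which proves (a). On both curves, a gap of weight $\sqrt2$ becomes a path of weight one and no greater length. Hence (d) is preserved.

Contacts joined by lenses form chains. No chain closes up, since one of the regions determined by a family of parallel edges is unbounded. We regard each chain as a single marked arc on each of its two curves. This gives (b).

Finally, keep one edge of $H$ for each chain. The resulting graph is connected and bipartite, and it has no bounded face with two sides. If it has $V$ vertices and $E$ edges, its $E-V+1$ bounded faces each have at least four sides. Thus $2E\ge4(E-V+1)$, and $\sum n_i=2E\le4V$. Summing over the components proves (c). ∎

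### 4.2 The defect of a cell

For each pair in (b), choose the substitutes constructed in Appendix A.1. Let $\ell$ be the length of the arc, and let $p,p'$ be the two prices. Change the two charges for this arc from $\ell$ and $\ell$ to

$$\ell+\tfrac12(p-p')\ \ge\ p\qquad\text{and}\qquad\ell+\tfrac12(p'-p)\ \ge\ p'. \tag{6}$$

This turns the numbers $S_i^0$ into numbers $S_i$ with the same sum. By Proposition 2, $S_i\ge\lambda_{n_i}\sqrt{|C_i|}$ for every large cell. Define the *defect*

$$\Delta_i=S_i-6|C_i|+2|C_i|^2-\begin{cases}0.24\,(4-n_i)&\text{if }C_i\text{ is large and }n_i\ge1,\\0&\text{otherwise.}\end{cases}$$

By (c) and (d),

$$2L_{\sqrt2}+2\sum_i|C_i|^2+\sqrt2\operatorname{Per}(\Omega)\ \ge\ 6|\Omega|+\sum_i\Delta_i. \tag{7}$$

Let $d(C)$ be the minimum of $|C\triangle T|$ over all unit squares $T$, in any position and orientation.

**Proposition 5** *All defects are nonnegative. For every $\varepsilon>0$ there is $\delta>0$, independent of the rectangle and the regular signed partition, such that $\Delta_i\ge\delta$ whenever $|C_i|>\varepsilon$ and $d(C_i)>\varepsilon$.*

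*Proof* Drop the index $i$ and write $r=\sqrt{|C|}$.

For a small cell, $S\ge(2-\sqrt2)\sqrt{4\pi}\,r\ge2r\ge6r^2$, so $\Delta\ge2r^4$. For a large cell with $n=0$ we have $\lambda_0>5$, so

$$\Delta\ge r+2r(r+2)(r-1)^2\ge1/3.$$

Proposition 3 covers the remaining cells.

For the second assertion, take a sequence of cells with $|C|>\varepsilon$ and $\Delta\to0$. It suffices to show that $d(C)\to0$ along a subsequence. By the bounds above and Proposition 3, the cells are eventually large with $n=4$. Then

$$\Delta=(S-4r)+2r(r+2)(r-1)^2,\qquad S\ge P\ge4r,$$

with $P$ as in Proposition 2. Hence $r\to1$ and $S,P\to4$. The numbers $c_j,z_j,F$ are bounded, so we may assume that they converge.

For $\theta=\pi/4$ and $R=\sqrt2$ we have

$$\beta=2\pi-4>1,\qquad w_j=\tfrac14\beta c_j+z_j,\qquad Q_j=w_j^2/\beta+(1-1/\beta)z_j^2.$$

The limiting values in (5) therefore satisfy

$$4+\sum w_j\ \ge\ \sqrt{16+4\beta}\ \Big(1+\sum w_j^2/\beta+(1-1/\beta)\sum z_j^2\Big)^{1/2}.$$

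This is the equality case of Cauchy–Schwarz. It forces $z_j=0$ and $w_j=\beta/4$, hence $c_j=1$ and $F=0$.

In Appendix A.1, substitutes with $c\to1$ and $z,f\to0$ occur only in Case 1, with $\eta\to0$ and chord length tending to one. Both prices in (6) then tend to one. Since $S\to4$, the marked arcs have total length tending to four, and the unmarked length tends to zero.

After translations, a subsequence of the curves $\Gamma'$ thus converges uniformly, with bounded lengths, to a quadrilateral with four unit sides. By (a) its signed area is at least one, so it is a unit square. Outside any given neighbourhood of this square, the winding number of $\Gamma'$ eventually vanishes. By (a), $C$ lies in that neighbourhood. Since $|C|\to1$, we obtain $d(C)\to0$. ∎

## 5 Global minimizers on a rectangle

We pass to general partitions by the density theorem of Braides, Conti and Garroni [3]. It gives the following. A partition of a bounded planar Lipschitz domain into finitely many sets of finite perimeter can be approximated by polygonal partitions with the same index set, so that every cell converges in measure and any given weighted sum of interface lengths converges.

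**Theorem 1** *Let $\Omega=(0,a)\times(0,b)$, $h>0$ and $\kappa\ge\sqrt2$. Every signed partition of $\Omega$ satisfies*

$$h^3L_\kappa+\sum_i|C_i|^2\ \ge\ 3h^2ab-h^3(a+b). \tag{8}$$

*Equality holds if and only if $a/h$ and $b/h$ are integers and the partition is the grid of squares of side $h$ with alternating signs.*

By (2), this includes (1) for any number of level set functions, and the same bound for the coupled total variation.

*Proof* The alternating grid has $L_\kappa=2ab/h-a-b$ and $\sum|C_i|^2=h^2ab$, so it gives equality. For the rest, scaling and monotonicity in $\kappa$ allow us to take $h=1$ and $\kappa=\sqrt2$. Let $X$ be the left side of (8) minus the right side.

*Polygonal partitions.* Suppose there are finitely many polygonal cells with connected interiors. Reflect the partition repeatedly in the sides of $\Omega$ to fill a $ka\times kb$ rectangle, reversing all signs at each reflection. The lines of reflection become interfaces of weight one. The weighted length is therefore

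$$k^2L_{\sqrt2}+k(k-1)(a+b).$$

Around each vertex of degree greater than three, cut out a tiny square, intersected with the rectangle, as a new cell of arbitrary sign. The resulting partition is regular. Apply (7), let the tiny squares shrink, divide by $2k^2$, and let $k\to\infty$. This gives $X\ge0$. Since each original cell has $k^2$ copies, Proposition 5 also gives

$$X\ge\delta/2\quad\text{if some cell has }|C|>\varepsilon\text{ and }d(C)>\varepsilon. \tag{9}$$

Splitting polygonal cells into the components of their interiors preserves $L_{\sqrt2}$ and does not increase $\sum|C_i|^2$. Hence $X\ge0$ for all finite polygonal partitions.

*General partitions.* Merge all cells of index greater than $N$ into one cell. Their total area and perimeter tend to zero as $N\to\infty$. By [3] and a diagonal argument, there are finite polygonal signed partitions with $C_i^{(j)}\to C_i$ in measure for each $i$, and $X^{(j)}\to X$. Thus $X\ge0$.

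*Equality.* Suppose $X=0$, and fix $i$. Split the approximating cells into components. The excess of the split partition lies between $0$ and $X^{(j)}$, so it tends to zero. In particular

$$|C_i^{(j)}|^2-\sum_G|G|^2\to0,$$

where $G$ runs over the components of $C_i^{(j)}$. The largest component $G_j$ has area at least $\sum_G|G|^2/|C_i^{(j)}|$, so $G_j\to C_i$ in measure. By (9), $d(G_j)\to0$. Hence every $C_i$ is a unit square.

In a tiling of a rectangle by unit squares, the square at a corner is aligned with the sides. Continuing along one side, and then row by row, shows that the tiling is the standard grid. Equality now requires every interface to have weight one, so the signs alternate. ∎

**Corollary 1** *If $\kappa\ge\sqrt2$ and all cells have area at most $h^2$, then*

$$L_\kappa\ \ge\ \frac{2ab}{h}-a-b,$$

*with the same equality case as in Theorem 1. The same lower bound holds for $J$, for every $m\ge1$.*

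*Proof* Insert $\sum|C_i|^2\le h^2ab$ in (8), and use (2). ∎

The grid can be coded with one digit changing across each interface, for every $m\geq1$. So, as $h\to0$, the least level set length under this area bound is asymptotic to $2ab/h$. By [7], the least Potts length is asymptotic to $12^{1/4}ab/h$. The asymptotic cost of the double counting is therefore exactly the factor $(4/3)^{1/4}\approx1.075$.

## 6 Weights below $\sqrt2$

**Proposition 6** *Let $1\le\kappa<\sqrt2$. If $a/h$ and $b/h$ are integers greater than one, then (8) fails for some segmentation with two level set functions. The bound on $L_\kappa$ in Corollary 1 also fails for some such segmentation when $a/h$ and $b/h$ are sufficiently large.*

*Proof* Take $h=1$, and give the grid square $(i,j)$ the code $(i,j)\bmod2$. Put the origin at an interior vertex. Replace the cross with endpoints $(\pm\rho,0)$, $(0,\pm\rho)$ by two junctions at $\pm\rho(s,s)$, joined to each other and each to the two nearest endpoints. The new diagonal interface has weight $\kappa$. The weighted length changes by

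$$\rho\Big(4\sqrt{(1-s)^2+s^2}+2\sqrt2\,\kappa s-4\Big)=\rho\big((2\sqrt2\,\kappa-4)s+O(s^2)\big),$$

which is negative for a small fixed $s>0$. The areas change by $O(\rho^2)$. So (8) fails for small $\rho$.

For the second assertion, write $\kappa=2\cos\psi$ with $\pi/4<\psi\le\pi/3$, and put

$$u=(\cos\psi,\sin\psi),\qquad v=(\cos\psi,-\sin\psi),\qquad w=(2/\kappa-\kappa,\,0).$$

The hexagon with successive sides $v,w,u,-v,-w,-u$ tiles the plane under the translations $i(u+w)+j(v+w)$. With the codes $(i,j)\bmod2$, neighbours have different codes, and only the sides parallel to $w$ have weight $\kappa$. The weighted length per cell is $4-\kappa^2$, and the area is $(4-\kappa^2)^{3/2}/(2\kappa)$. After scaling to unit area, the weighted length per unit area is

$$\big(4\kappa^2(4-\kappa^2)\big)^{1/4}<2.$$

Restricting this tiling to a large rectangle proves the claim. ∎

## 7 Comparison with the piecewise constant Mumford–Shah model

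Consider the two-channel image $I(x)=x$ on $\Omega$. Giving each segment its own constant, in the spirit of the proposal in [2], leads to

$$M^{CV}_\nu=\inf\Big\{\nu J+\sum_i\int_{C_i}|I-v_i|^2\,dx\Big\}.$$

The infimum is over segmentations with a fixed number $m\ge1$ of level set functions and over $v_i\in\mathbb R^2$. Let $M^{MS}_\nu$ be the corresponding infimum over all partitions, with the Potts length in place of $J$.

**Theorem 2** *For this image, as $\nu\to0$,*

$$(2\pi)^{-1/3}-o(1)\ \le\ \frac{M^{CV}_\nu}{3\nu^{2/3}ab}\ \le\ 6^{-1/3}+o(1),$$

*and*

$$\liminf_{\nu\to0}\frac{M_\nu^{CV}}{M_\nu^{MS}}\ \ge\ \Big(\frac{18}{5\pi}\Big)^{1/3}>1.046.$$

*Proof* Among sets of given area, the disc centred at $v$ minimizes $\int_C|x-v|^2dx$. Each fitting term is therefore at least $|C_i|^2/(2\pi)$. Inequality (1) with $h^3=2\pi\nu$ gives

$$M_\nu^{CV}\ge3(2\pi)^{-1/3}\nu^{2/3}ab-\nu(a+b).$$

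A grid of side $h$ has energy $2\nu/h+h^2/6$ per unit area. The choice $h^3=6\nu$ gives the upper bound.

Regular hexagons of area $A$ have Mumford–Shah energy $12^{1/4}\nu A^{-1/2}+5A/(18\sqrt3)$ per unit area. Its minimum over $A$ is $3(5/36)^{1/3}\nu^{2/3}$. In both constructions the cells meeting $\partial\Omega$ contribute $o(\nu^{2/3})$. Dividing the lower bound for $M^{CV}_\nu$ by this upper bound for $M^{MS}_\nu$ completes the proof. ∎

For this image the checkerboard is thus asymptotically within 1.6% of the optimal level set energy. No fixed number of level set functions closes the gap to the Mumford–Shah model.

## 8 Conclusions

We have shown that the double counting in the four-region length changes the optimal fine partition from hexagons to squares. On a rectangle that fits the grid, the checkerboard is the unique global minimizer, under either a quadratic area penalty or an upper bound on the areas. This holds for every weight $\kappa\ge\sqrt2$, and the threshold is sharp.

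Three questions remain open. For $1<\kappa<\sqrt2$ we have not shown that the hexagons of Section 6 are optimal. In Theorem 2 we have not determined whether $6^{-1/3}$ is the exact constant. Finally, our argument is planar, and it does not decide whether cubes are optimal for the level set area in three dimensions.

## A Proofs of Propositions 1 and 3

### A.1 Proof of Proposition 1

The definitions are compatible with scaling and rotation. After exchanging the arc and its reverse if necessary, we may assume that $\gamma$ runs from $(0,0)$ to $(1,0)$ and that $t=\mathcal A(\gamma)\ge0$.

We need two lower bounds for $\ell$. Parametrize $\gamma$ by arclength $s\in[-\ell/2,\ell/2]$. Then $t=\int(x(s)-x(0))\,y'(s)\,ds$ and $|x(s)-x(0)|\le|s|$. Also $\int x'^2\ge1/\ell$, because $\int x'=1$. By Cauchy–Schwarz, $t^2\le\frac{\ell^3}{12}(\ell-1/\ell)$, that is,

$$\ell^2(\ell^2-1)\ge12t^2. \tag{10}$$

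Next, close $\gamma$ with three quarters of a circle of radius $1/\sqrt2$ in the upper half plane. Inequality (3) gives

$$\ell\ \ge\ g(t):=\sqrt{4\pi\big(t+\tfrac{3\pi}8+\tfrac14\big)}-\frac{3\pi}{2\sqrt2}. \tag{11}$$

The function $g$ is increasing and concave, with $g(3/16)>1.17$ and $g(1/3)>1.37$.

For the reverse of $\gamma$ we always substitute the chord, with $c=1$ and $f=0$. The price is $1-z$, and (4) requires $0\le z\le1/4$ and $z/2+z^2\le t$. For $\gamma$ itself we substitute a path of signed area $t$, with no discount.

*Case 1: $t\le3/16$.* Write $t=\eta(1-\eta)$ with $0\le\eta\le1/4$. For $\gamma$ take the path through $(0,0)$, $(\eta,-\eta)$, $(1-\eta,-\eta)$, $(1,0)$, with the middle segment distinguished. Here $c=1-2\eta$ and $f=2\sqrt2\eta$, so the price is $1+2\eta$. For the reverse take

$$z=\frac{2\eta(1+\eta)}{1+6\eta}.$$

This is admissible, since

$$t-\frac z2-z^2=\frac{10\eta^3(1-4\eta)}{(1+6\eta)^2}\ge0,$$

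which with $t\le3/16$ also implies $z\le1/4$.

The prices add up to $2(1+e)$, where $e=5\eta^2/(1+6\eta)\le\eta/2$. For $\eta\le1/4$ we have

$$(1+e)^2(2+e)\le2+3\eta,\qquad(1-\eta)^2(1+6\eta)\ge1+\tfrac54\eta.$$

Therefore

$$(1+e)^2\big((1+e)^2-1\big)\le\frac{\eta^2(10+15\eta)}{1+6\eta}\le12\eta^2(1-\eta)^2=12t^2.$$

By (10), $1+e\le\ell$.

*Case 2: $3/16<t\le1/3$.* For the reverse take $z=1/4$. For $\gamma$ take the path through $(0,0)$, $(0,-t)$, $(1,-t)$, $(1,0)$, with $c=1$ and $f=2t$. The prices add up to $2(7/8+\sqrt2t)$. The affine function $7/8+\sqrt2t$ is less than $1.15$ at $t=3/16$ and less than $1.35$ at $t=1/3$. By (11) and the concavity of $g$, it is at most $\ell$.

*Case 3: $t>1/3$.* For the reverse take $z=1/4$. Keep $\gamma$ itself, with $c=0$ and $f=\ell$. By (11), $\ell>1.37$, so $\sqrt2\ell+3/4\le2\ell$. ∎

### A.2 Proof of Proposition 3

Put $B=2r(r+2)$ and $u=1-r$. Then

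$$\lambda_nr-6r^2+2r^4=(\lambda_n-4)r+Bu^2,$$

which gives the statement for $n=4$.

For $n=1,2,3$ we have $\lambda_1>4.78$, $\lambda_2>4.52$ and $\lambda_3>4.26$, that is, $\lambda_n-4>0.26(4-n)$. The left side in Proposition 3 is therefore at least

$$\frac{4-n}{3}\,\big(Bu^2-0.78u+0.06\big).$$

If $r\ge3/5$, then $B\ge3$, and the bracket is at least $0.06-0.78^2/12>0.009$. If $1/3\le r\le3/5$, the concave function $Bu=4r-2r^2-2r^3$ exceeds one at both endpoints, so the bracket is at least $0.06$.

For $n\ge5$ put $q_n=4-\lambda_n>0$. If $r\le1$, then $-q_nr+Bu^2\ge-q_n$. If $r\ge1$, then $B\ge6$, and

$$-q_nr+Bu^2\ \ge\ -q_n+q_nu+6u^2\ \ge\ -q_n-q_n^2/24.$$

It remains to compare $q_n+q_n^2/24$ with $0.24(n-4)$.

| $n$ | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|
| $q_n<$ | 0.235 | 0.43 | 0.63 | 0.85 | 1.08 | 1.35 |
| $q_n+q_n^2/24<$ | 0.238 | 0.44 | 0.65 | 0.89 | 1.13 | 1.43 |
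| $0.24(n-4)\ge$ | 0.24 | 0.48 | 0.72 | 0.96 | 1.20 | 1.44 |

The margin is at least $0.002$ in every case. ∎
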